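# A Short Proof of the Learnability of Decision Trees over Regular Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Arikawa, Kuhara, Miyano, Mukouchi, Shinohara and Shinohara: decision trees over regular patterns are PAC-learnable in polynomial time when the depth and the number of variables in a pattern are bounded. We describe a tree by pointers into the examples. One count of these descriptions bounds both the running time and the probability of failure, so no dimension bound, pruning lemma or general learnability theorem is needed. The resulting sample size is logarithmic in the length of the strings and independent of the alphabet.

## 1 Introduction

A small decision tree over regular patterns can be learned by pointing at a few places in its examples. This observation alone proves the learnability theorem of [Arikawa *et al.* 1992], which also appears in [Arikawa *et al.* 1993]. Those authors introduced such trees to identify transmembrane domains in amino acid sequences, and gave the theorem as the foundation of their experiments.

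Their proof has two parts. The first counts the languages that the trees define on strings of bounded length. The second counts the trees that can be made from substrings of the examples, and searches them for a consistent one. Both parts use a lemma on pruning nodes whose patterns are never matched, and a general theorem [Blumer *et al.* 1989, Natarajan 1989] combines them.

We keep their exhaustive search, but we name each constant string in a tree by its *position* in an example. The list of possible names can be fixed before the examples are drawn, and each candidate tree depends on only a few examples. Hence the count that makes the search polynomial also shows that its answer is accurate, and the first part of the proof disappears. We further let a pointer run past the end of an example. This supplies a string that occurs in no example, and so no tree has to be pruned.

The probability argument is the sample compression argument of Littlestone and Warmuth [1986] (see also [Floyd and Warmuth 1995]), which we write out in full. Drouin *et al.* [2016, 2019] have applied sample compression to rules and decision trees that test for substrings of training genomes. They obtain risk bounds for the classifiers they construct, and the idea of specifying a substring through a training sequence is already in their work. Our contribution is the observation that a single family of padded pointers gives the whole learnability theorem.

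## 2 Decision Trees over Regular Patterns

Let $\Sigma$ be a nonempty finite alphabet. A *regular pattern* is a nonempty string of symbols from $\Sigma$ and variables in which no variable is repeated. It is *$k$-variable* if it has at most $k$ variables. We name the variables $x_1,x_2,\ldots$ from left to right. A string *matches* a pattern if it results from replacing the variables by strings in $\Sigma^*$.

A *block* of a pattern is a maximal nonempty run of symbols from $\Sigma$. For example, the blocks of $x_1abx_2x_3b$ are $ab$ and $b$. A string that matches a pattern contains each of its blocks as a substring.

Fix integers $d,k\ge 0$. A *$(d,k)$-tree* is a binary tree of depth at most $d$ with a $k$-variable regular pattern at each internal node and a value 0 or 1 at each leaf. A string $u$ descends from the root, going right when it matches the current pattern and left otherwise. We write $f_T(u)$ for the value of the leaf that it reaches in the tree $T$. The class $\mathrm{DTRP}(d,k)$ consists of the languages $\{u\in\Sigma^*\mid f_T(u)=1\}$ of all $(d,k)$-trees $T$.

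A $(d,k)$-tree has fewer than $2^d$ patterns, and therefore at most
$$s=(k+1)2^d$$
blocks. Replacing every block by a blank $\square$ gives the *skeleton* of the tree. The internal labels of a skeleton are strings of length at most $2k+1$ over $\{\square,x_1,\ldots,x_k\}$. Thus the number $K$ of skeletons is a constant depending only on $d$ and $k$.

## 3 Constructing Decision Trees from Pointers

A *sample* is a sequence $S=(\langle u_1,c_1\rangle,\ldots,\langle u_m,c_m\rangle)$ with $u_i\in\Sigma^*$ and $c_i\in\{0,1\}$. A tree $T$ is *consistent* with $S$ if $f_T(u_i)=c_i$ for all $i$.

Fix a symbol $a\in\Sigma$. A *pointer* is a triple $(i,p,q)$ of positive integers with $p\le q$. It denotes the string at positions $p$ through $q$ of the padded example
$$u_i\,aaa\cdots .$$
A *template* $\tau$ is a skeleton with a pointer in each blank. Replacing the pointers by the strings they denote gives a $(d,k)$-tree $\tau(S)$. For example, if $u_1=bab$, then the label $x_1(1,2,3)x_2$ becomes $x_1abx_2$, and $x_1(1,1,4)x_2$ becomes $x_1babax_2$.

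Let $\mathcal T(m,\ell)$ be the set of templates whose pointers satisfy $i\le m$ and $q\le \ell+1$. There are $K$ skeletons, each with at most $s$ blanks. So for $m\ge1$,
$$|\mathcal T(m,\ell)|\le K\bigl(m(\ell+1)^2\bigr)^s. \tag{1}$$

Algorithm 1 tries these templates in any fixed order.

```
function DT ( S : sample with strings u_1, ..., u_m ) : tree;
 begin
   ℓ ← max{0, |u_1|, ..., |u_m|};
   for each τ in 𝒯(m, ℓ) do
     if τ(S) is consistent with S then return( τ(S) );
   return( a single leaf labeled 0 )
 end
```

**Algorithm 1**

## 4 PAC-Learnability

This section proves the theorem of [Arikawa *et al.* 1992] with an explicit sample size.

**Theorem 1** For all $d,k\ge0$, the class $\mathrm{DTRP}(d,k)$ is polynomial-time learnable. Algorithm 1 learns it, with $(d,k)$-trees as hypotheses, from any number $m$ of examples such that
$$m\ \ge\ \frac{2}{\varepsilon}\left(s\ln\frac{2s(n+1)^2}{\varepsilon}+\ln\frac K\delta\right). \tag{2}$$

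The terms in the theorem are those of PAC learning [Valiant 1984]. Let $T$ be a $(d,k)$-tree, called the *target*, and let $P$ be a probability distribution on the strings of length at most $n$. The strings $u_1,\ldots,u_m$ are drawn independently from $P$ and labeled by $c_i=f_T(u_i)$. The *error* of a tree $H$ is $P(\{u\mid f_H(u)\ne f_T(u)\})$.

The class is *polynomial-time learnable* if some algorithm, given only the sample, has the following two properties.

- It runs in time polynomial in the length of the sample.
- For all $n,T,P$ and $0<\varepsilon,\delta<1$, a number of examples given by a fixed polynomial in $n,1/\varepsilon,1/\delta$ suffices for its output to have error less than $\varepsilon$ with probability at least $1-\delta$.

The right side of (2) is bounded by such a polynomial, since $\ln t\le t$.

*Proof of Theorem 1.*

*Running time.* Both $m$ and $\ell$ are at most the length of the sample, so by (1) the algorithm tries polynomially many templates. To test whether $u_i$ matches a pattern, it tries the at most $(\ell+1)^k$ choices of lengths for the variables. The total time is therefore polynomial.

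*Consistency.* Make a template $\tau\in\mathcal T(m,\ell)$ from the target $T$ as follows. If a block occurs in some example, replace it by a pointer to such an occurrence. Otherwise replace it by $(1,1,\ell+1)$, which denotes a string too long to occur in any example. In passing from $T$ to $\tau(S)$, each pattern either stays the same or is matched by no example both before and after. Every example thus follows the same path in the two trees. Hence $\tau(S)$ is consistent with $S$, and the algorithm returns from within its loop.

*Accuracy.* Call a template $\tau$ *misleading* if $\tau(S)$ is consistent with $S$ but has error at least $\varepsilon$. Since $\ell\le n$, the algorithm can fail only if some template in $\mathcal T(m,n)$ is misleading. This set does not depend on the strings drawn.

Fix $\tau\in\mathcal T(m,n)$, and condition on the $r\le s$ examples to which it points. These determine the tree $\tau(S)$, while the other $m-r$ examples remain independent with distribution $P$. If the tree has error at least $\varepsilon$, it classifies all of those correctly with probability at most $(1-\varepsilon)^{m-r}\le e^{s-\varepsilon m}$. So $\tau$ is misleading with probability at most $e^{s-\varepsilon m}$. By (1), the probability of failure is at most
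$$K\bigl(em(n+1)^2\bigr)^s e^{-\varepsilon m}\ \le\ K\left(\frac{2s(n+1)^2}{\varepsilon}\right)^{s}e^{-\varepsilon m/2}\ \le\ \delta .$$
The first inequality follows from $et\le e^t$ at $t=\varepsilon m/(2s)$, and the second from (2). □

Like the search in the original proof, Algorithm 1 takes polynomial time of high degree and is not meant to replace the practical heuristics of [Arikawa *et al.* 1992].

For fixed $d$ and $k$, the sample size (2) is $O\bigl(\frac1\varepsilon\log\frac{n+2}{\varepsilon\delta}\bigr)$ for every alphabet. The dimension estimate in the original proof is of order $n\log(|\Sigma|+1)$ and leads to a sample size linear in $n$. Logarithmic growth was known for a single substring test $x_1wx_2$: Golovnev *et al.* [2019] showed that these tests have VC dimension $\Theta(\log n)$ on strings of length $n$ over a fixed alphabet of at least two symbols. They also gave an efficient learner for these tests, and bounded the VC dimension of their conjunctions and disjunctions.

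Our proof uses little about patterns. It applies unchanged if variables must be replaced by nonempty strings. It also applies if variables may be repeated, provided that each pattern has at most $k$ occurrences of variables.

## 5 Conclusion

We have proved that $\mathrm{DTRP}(d,k)$ is polynomial-time learnable directly from the definitions, with (1) as the only count. Naming blocks by their positions removes the need to count languages, and padding the examples removes the need to prune trees. The same argument reduces the sample bound from linear to logarithmic in the length of the sequences.
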